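\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,float,algorithm}
\usepackage[noend]{algpseudocode}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The approximation threshold for minimizing the expected makespan of correlated Gaussian jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider jobs with jointly Gaussian processing times that must be assigned to parallel machines so as to minimize the expected makespan. If the eigenvalues of the correlation matrix are at least $\lambda$, we show that the approximation threshold is exactly $1/\sqrt{\lambda}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A randomized polynomial-time algorithm attains the ratio $(1+\varepsilon)/\sqrt{\lambda}$ on any number of identical machines, and every constant ratio below $1/\sqrt{\lambda}$ is NP-hard on two machines. For an arbitrary, possibly singular, covariance matrix $\Sigma$, the algorithm comes within $1+\varepsilon$ of the optimum for $\Sigma+\mathrm{diag}(\Sigma)$, and no smaller multiple of the diagonal suffices. The algorithm rounds a convex program so that the rounding error is no worse than independent noise. The same tools give an $O(1/\sqrt{\lambda})$-approximation on unrelated machines.
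\end{abstract}

\section{Introduction}

Take four jobs with jointly normal processing times of equal mean and unit variance. Suppose they form two independent pairs, with correlation $\frac12$ inside each pair, and place two jobs on each of two machines. When the loads $Z_1,Z_2$ have equal means, the formula of \citet{clark} reads
\begin{equation}\label{eq:clark}
\E[\max\{Z_1,Z_2\}]=\E[Z_1]+\sqrt{\Var(Z_1-Z_2)/(2\pi)}.
\end{equation}
The last term is $\sqrt{3/\pi}$ if the pairs are kept together and $\sqrt{1/\pi}$ if they are separated. For independent jobs it would be $\sqrt{2/\pi}$. A good schedule thus makes fluctuations cancel and gains a factor $\sqrt2=1/\sqrt\lambda$ over independence, where $\lambda=\frac12$ is the smallest eigenvalue of the correlation matrix. We show that on large instances an efficient algorithm must give up this factor, and that it need not give up anything else, however many machines there are.

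Our starting point is the work of \citet{bcil} on the expected maximum of two linear functions of a Gaussian vector. One of their applications is makespan minimization on two machines. They give an exact algorithm that allows correlation and prove a $2.005$-approximation for uncorrelated jobs. They leave three or more functions for future work. For scheduling, this raises two questions: what can be guaranteed in polynomial time when jobs are correlated, and does the guarantee deteriorate with the number of machines? We answer both.

\begin{itemize}
\item For any number of identical machines, we give a $(1+\varepsilon)/\sqrt\lambda$-approximation (Theorem~\ref{thm:alg}). No bound is needed on the largest eigenvalue or on the number of common factors. Independent jobs are the case $\lambda=1$.
\item We prove that every constant ratio below $1/\sqrt\lambda$ is NP-hard, even for two machines and identically distributed jobs with arbitrarily small nonnegative correlations (Theorem~\ref{thm:hard}).
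\item Both theorems extend to singular covariance matrices. Against the optimum for $\Sigma+t\,\mathrm{diag}(\Sigma)$, where $0\le t\le1-\lambda$, the threshold is $1/\sqrt{\lambda+t}$.
\item For unrelated machines, we give an $O(1/\sqrt\lambda)$-approximation, which is optimal up to a constant factor (Theorem~\ref{thm:unrel}).
\end{itemize}

Section~\ref{sec:prob} states the problem and reviews earlier work. Section~\ref{sec:hard} proves the lower bound, and Section~\ref{sec:alg} presents the matching algorithm. Section~\ref{sec:unrel} treats unrelated machines, and Section~\ref{sec:concl} concludes.

\section{Problem Description and Related Work}\label{sec:prob}

There are $n$ jobs and $m\ge2$ identical machines, and $m$ is part of the input. We may assume $m\le n+1$, since further machines stay idle. The processing times are $Y\sim\mathcal N(\mu,\Sigma)$ with $\mu\ge0$. Put $\sigma_j^2=\Sigma_{jj}$ and $D=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$. A schedule $x$ is fixed before $Y$ is observed, so the problem is
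\begin{align}
\min\quad & C(x)=\E\Big[\max_{i\in[m]}\sum_{j=1}^nY_jx_{ij}\Big]\tag{MS}\\
\text{s.t.}\quad & \sum_{i=1}^m x_{ij}=1\quad(j\in[n]),\qquad x\in\{0,1\}^{m\times n}.\nonumber
\end{align}
We denote the optimal value by $\OPT(\Sigma)$, keeping $\mu$ and $m$ fixed.

Throughout, $\lambda\in[0,1]$ satisfies $\Sigma\succeq\lambda D$. When the variances are positive, the largest such $\lambda$ is the smallest eigenvalue of the correlation matrix. The condition says that a fraction $\lambda$ of each job's variance is private to that job. Indeed, $\Sigma-\lambda D$ is the Gram matrix of vectors $v_j$ with $\|v_j\|^2=(1-\lambda)\sigma_j^2$, and we may write
\[
Y_j=\mu_j+\ip{v_j}{G}+\sqrt\lambda\,\sigma_j\xi_j,
\]
where the $\xi_j$ and the coordinates of $G$ are independent standard normal variables. For $w\in\R^n$ let
\[
\mu(w)=\sum_j\mu_jw_j,\qquad b(w)=\sum_j\sigma_j^2w_j,\qquad v(w)=\sum_jv_jw_j.
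\]
Sets of jobs are identified with their indicator vectors. If $x_i$ is row $i$ of $x$, then
\begin{equation}\label{eq:cost}
C(x)=\E\max_i\Big\{\mu(x_i)+\ip{v(x_i)}{G}+\sqrt{\lambda\, b(x_i)}\,g_i\Big\},
\end{equation}
where the $g_i$ are standard normal and independent of each other and of $G$.

For independent jobs with general nonnegative distributions, constant-factor approximations were obtained by \citet{krt} on identical machines and by \citet{gkns} on unrelated machines. Approximation schemes are known for exponential jobs \citep{gi} and Poisson jobs \citep{dkln}. \citet{tcz} study normal jobs under a different objective, the probability of meeting a due date. \citet{agios} allow correlated jobs in a model where a job reserves several machines and is placed after the sizes are revealed. We know of no earlier constant-factor guarantee for (MS) under the sole assumption that $\lambda$ is bounded away from zero.

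\section{Computational Complexity}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Fix rationals $\lambda,t\ge0$, $\rho\ge1$ and $\varepsilon>0$ with $\rho^2(\lambda+t)<1$. It is NP-hard to find a schedule $y$ with $C(y)\le\rho\,\OPT(\Sigma+tD)$. This holds even if $m=2$, $\mu=0$, $D=I$, $\Sigma\succeq\lambda I$, and all correlations between distinct jobs lie in $[0,\varepsilon]$.
\end{theorem}

We deduce the theorem from a statement about balancing vectors with signs.

\begin{proposition}\label{prop:bal}
Fix a rational $\varepsilon\in(0,1)$. Given a rational positive semidefinite $n\times n$ matrix $K$ such that all entries of $K-I$ lie in $[0,\varepsilon]$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[] \textsc{Yes}: some $s\in\{\pm1\}^n$ satisfies $Ks=0$ and $\sum_js_j=0$.
\item[] \textsc{No}: every $s\in\{\pm1\}^n$ satisfies $s^TKs\ge(1-\varepsilon)n$.
\end{itemize}
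\end{proposition}

Reductions from set splitting give gaps of this kind with a small constant in place of $1-\varepsilon$ \citep{cnn,zhang}. We use the subspace encoding of \citet{grsw} and \citet{brs}, and Claim~\ref{cl:decode} below is their decoding argument. To it we add a penalty on the nonlinear low Fourier degrees, in the spirit of the Unique Games reduction of \citet{ko}, which we analyze with a classical Riesz product.

We first recall Smooth Label Cover. An instance consists of a regular graph $(V,E)$ and maps $\pi_{eu}:[R]\to[R']$ for each edge $e$ and endpoint $u$. A labeling $\ell:V\to[R]$ satisfies $e=\{u,w\}$ if $\pi_{eu}(\ell(u))=\pi_{ew}(\ell(w))$. The following result of \citet{grsw} is Theorem~2.1 of \citet{brs}. For all $\omega,\gamma>0$ there are constants $R,R',\Delta$, with $\Delta$ depending only on $\omega$, such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than an $\omega$ fraction of the edges, even when:
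\begin{enumerate}
\item[(i)] for each vertex $u$ and labels $k\ne k'$, at most a $\gamma$ fraction of the edges $e$ at $u$ have $\pi_{eu}(k)=\pi_{eu}(k')$;
\item[(ii)] every fiber of every $\pi_{eu}$ has at most $\Delta$ elements;
\item[(iii)] for constant $\delta>0$, every set of $\delta|V|$ vertices spans at least $\delta^2|E|/2$ edges.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:bal}]
Choose integers $A\ge5/\sqrt\varepsilon$, $\Gamma\ge e^{A^4}$, and $d\ge2$ with $\sum_{k>d}A^{4k}/k!\le1$. Take an instance with $\omega=2^{-10}A^{-12}$ and $\gamma=\omega\Delta^{-4}$. Choose a constant $r\ge R$ with $(\Gamma+1)(r+1)^d2^{-r}\le\varepsilon/2$.

The matrix $K$ acts on functions on $V\times\{\pm1\}^r$, so $n=2^r|V|$. We write $f_u=f(u,\cdot)$. Inner products and norms of functions refer to the uniform probability measure. Let $\mathcal W$ be the space of functions $h(u,z)=\sum_{k\le R}a_u(k)z_k$ that satisfy
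\begin{equation}\label{eq:fiber}
\sum_{k\in\pi_{eu}^{-1}(l)}a_u(k)=\sum_{k\in\pi_{ew}^{-1}(l)}a_w(k)\qquad\text{for all }e=\{u,w\}\in E,\ l\in[R'].
\end{equation}
Let $P$ be the orthogonal projection onto $\mathcal W$. Let $\Pi$ be the projection that keeps the Fourier degrees $0,2,3,\dots,d$ of each $f_u$. Define
\[
K=I-P+\Gamma\,\Pi+\tfrac\varepsilon2\mathbf 1\mathbf 1^T.
\]
This matrix is rational, positive semidefinite, and computable in polynomial time. In the semidefinite order, $P$ and $\Pi$ are at most the projection onto all degrees up to $d$, whose diagonal entries are at most $(r+1)^d2^{-r}$. The same bound therefore holds for the absolute value of every entry of $P$ and $\Pi$. Hence the entries of $K-I$ lie in $[0,\varepsilon]$.

If $\ell$ satisfies all edges, then $s(u,z)=z_{\ell(u)}$ lies in $\mathcal W$, has sum zero, and has $\Pi s=0$. Thus $Ks=0$.

Conversely, suppose a sign vector has $s^TKs<(1-\varepsilon)n$. Then $1-\|Ps\|^2+\Gamma\|\Pi s\|^2<1-\varepsilon$, so $\|Ps\|>5/A$ and $\|\Pi s\|\le\Gamma^{-1/2}$. Let $a_u$ be the coefficient vectors of $h=Ps/\|Ps\|$. They satisfy
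\begin{equation}\label{eq:corr}
\E_u\|a_u\|_2^2=1,\qquad \E_u\ip{s_u}{h_u}>5/A.
\end{equation}

\begin{claim}\label{cl:riesz}
The set $V_0=\{u:\|a_u\|_2\le A,\ \|a_u\|_\infty>1/A\}$ has at least $|V|/A^2$ vertices.
\end{claim}

\noindent\textit{Proof.} Suppose $\|a_u\|_2\le A$ and $\|a_u\|_\infty\le1/A$. The function $f(z)=\prod_k(1+Aa_u(k)z_k)$ is nonnegative and has mean one, so $\ip{s_u}{f}\le1$. Its linear part is $Ah_u$, and its part of degree $k$ has squared norm at most $A^{4k}/k!$. Hence $\|f\|\le\sqrt\Gamma$, and the part of $f$ above degree $d$ has norm at most one. Splitting $\ip{s_u}{f}$ by degree gives
\[
A\ip{s_u}{h_u}\le 2+\sqrt\Gamma\,\|(\Pi s)_u\|.
\]
These vertices contribute at most $3/A$ to the second average in \eqref{eq:corr}. Since $\ip{s_u}{h_u}\le\|a_u\|_2$, the vertices with $\|a_u\|_2>A$ contribute at most $\E_u\|a_u\|_2^2/A=1/A$. So $V_0$ contributes more than $1/A$, while each of its terms is at most $A$. $\blacksquare$

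\begin{claim}\label{cl:decode}
Some labeling satisfies at least an $\omega$ fraction of the edges.
\end{claim}

\noindent\textit{Proof.} For $u\in V_0$ let $S_u=\{k:|a_u(k)|\ge1/(4A)\}$ and $T_u=\{k:|a_u(k)|\ge1/(4A\Delta)\}$. Then $1\le|S_u|\le16A^4$ and $|T_u|\le16A^4\Delta^2$. Call an edge inside $V_0$ \emph{good} if $\pi_{eu}$ is injective on $T_u$ at both endpoints. By (iii) and (i), the fraction of good edges is at least
\[
\frac1{2A^4}-\gamma(16A^4\Delta^2)^2=\frac1{4A^4}.
\]
For a good edge $\{u,w\}$, take $k$ with $|a_u(k)|>1/A$. The other labels in its fiber lie outside $T_u$, so by (ii) the fiber sum exceeds $3/(4A)$ in absolute value. By \eqref{eq:fiber}, so does the corresponding sum at $w$. That fiber has at most one label in $T_w$, so it has a label $k'$ with $|a_w(k')|\ge1/(2A)$. Thus $k\in S_u$ and $k'\in S_w$ satisfy the edge. Independent uniform labels from the sets $S_u$ satisfy an expected fraction at least $(4A^4)^{-1}(16A^4)^{-2}=\omega$. $\blacksquare$

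\smallskip
Hence the \textsc{No} case holds whenever every labeling satisfies less than an $\omega$ fraction of the edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Decrease $\varepsilon$ so that $\rho^2(\lambda+t+\varepsilon)<1-2\varepsilon$. Obtain $K'$ from $K$ by raising each diagonal entry to $1+\varepsilon$, and put $\Sigma=\lambda I+(1-\lambda)K'/(1+\varepsilon)$. This matrix has the stated properties. By \eqref{eq:clark}, a schedule $y$ with $s=y_1-y_2$ has $2\pi C(y)^2=s^T\Sigma s$. In the \textsc{No} case this is at least $(1-2\varepsilon)n$ for every $y$. In the \textsc{Yes} case, $2\pi\,\OPT(\Sigma+tI)^2\le(\lambda+t+\varepsilon)n$. A schedule with the stated guarantee distinguishes the two cases.
\end{proof}

If all jobs are given a common mean $\mu_0$, then $C(y)-n\mu_0/2\ge\sqrt{s^T\Sigma s/(2\pi)}$, with equality when $\sum_js_j=0$. The same gap therefore holds for the excess of the makespan over the average load, however large $\mu_0$ is.

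\section{Approximation Algorithm}\label{sec:alg}

\begin{theorem}\label{thm:alg}
For every fixed $\varepsilon>0$ there is a randomized polynomial-time algorithm that, given an instance of \textup{(MS)} and $\lambda\in[0,1]$ with $\Sigma\succeq\lambda D$, returns with probability at least $2/3$ a schedule $y$ such that
\[
C(y)\le(1+\varepsilon)\,\OPT\big(\Sigma+(1-\lambda)D\big)\le\frac{1+\varepsilon}{\sqrt{\lambda+t}}\,\OPT(\Sigma+tD)
\]
for all $t\in[0,1-\lambda]$ with $\lambda+t>0$. In particular, $C(y)\le(1+\varepsilon)\lambda^{-1/2}\,\OPT(\Sigma)$ when $\lambda>0$.
\end{theorem}

The idea is as follows. A fractional schedule can cancel the vectors $v_j$ in ways that no integral schedule can. We round it so that the error in $v(x_i)$ acts like independent noise of variance $(1-\lambda)b(x_i)$. Together with the private variance $\lambda b(x_i)$, this makes $b(x_i)$. Our benchmark is therefore the function $C^+$ obtained by replacing $\lambda$ with $1$ in \eqref{eq:cost}, keeping the $v_j$ fixed. It is the expected makespan under the covariance $\Sigma+(1-\lambda)D$. The Appendix proves the three rounding lemmas and discusses finite precision.

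\subsection{Framework}

We use three standard facts about Gaussian maxima \citep[see][]{at}.
\begin{enumerate}
\item[(G1)] (Sudakov--Fernique) If Gaussian vectors $U,U'$ have equal means and $\Var(U_p-U_q)\le\Var(U'_p-U'_q)$ for all $p,q$, then $\E\max_pU_p\le\E\max_pU'_p$.
\item[(G2)] The expected maximum $\gamma_N$ of $N$ independent standard normal variables is at least $\sqrt{2\ln N}-c_0$, for an absolute constant $c_0$.
\item[(G3)] If a centered Gaussian vector $(U_1,\dots,U_N)$ has $\E\max_pU_p\le2$ and $\Var(U_p-U_q)\ge2B$ for all $p\ne q$, then $N\le\Lambda(B):=\exp(4/B+c_0^2)$.
\end{enumerate}
The third follows from the first two, because $\sqrt B\,\gamma_N\le2$. We also use the bound $\E\max_p(U_p+W_p)\le\E\max_pU_p+\sum_p\E|W_p|$, which needs no independence.

Let $x^*$ minimize $C^+$. Algorithm~\ref{alg} tries all relevant units of time, so until Section~\ref{sec:finish} we assume $\frac12\le C^+(x^*)\le1$. Then $\mu(x_i^*)\le1$ by Jensen's inequality. Dropping the means and applying \eqref{eq:clark} to two machines gives $b(x_i^*)\le2\pi<8$. We take $1/\varepsilon$ to be a large integer. All constants in $O(\cdot)$ are absolute.

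\begin{algorithm}[H]
\caption{Scheduling correlated Gaussian jobs}\label{alg}
\begin{algorithmic}[1]
\State Set $T_0=\max_j\max\{\mu_j,\sigma_j/3\}$. If $T_0=0$, return any schedule.
\For{each $T=2^kT_0$ in $[T_0,12nT_0]$ and each profile (Section~\ref{sec:disc})}
\State Measuring time in units of $T$, approximately minimize $\Psi$ over $\Omega$ (Section~\ref{sec:bound}).
\State Round the solution $O(\varepsilon^{-1/2})$ times (Section~\ref{sec:tight}) and store the schedules.
\EndFor
\State Estimate $C$ for all stored schedules by sampling, and return the best.
\end{algorithmic}
\end{algorithm}

\subsection{Discretization of the Machines}\label{sec:disc}

We describe machines by rounded patterns, as \citet{hs} do for deterministic jobs. Here several scales of variance are needed, because many machines of small variance can matter as much as one of large variance.

Let $\eta=\varepsilon^4$ and $L=2/\eta$. The \emph{scales} are $B_0,B_0/2,B_0/4,\dots$, ending with the first one that is at most $\varepsilon^2/\ln m$. A \emph{pattern} $c$ consists of a scale $B_c$ and numbers
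\[
\alpha_{cs}\in\eta^2\mathbb Z\cap[0,1],\qquad\beta_{cs}\in\eta^2B_c\mathbb Z\cap[0,B_c]\qquad(s=0,\dots,L).
\]
We put $a_c=\sum_s\alpha_{cs}$ and $b_c=\sum_s\beta_{cs}$, and require $b_c\le2B_c$. The number of patterns per scale depends only on $\varepsilon$. As the scales decrease geometrically, we can fix $B_0=B_0(\varepsilon)$ so small that
\begin{equation}\label{eq:sum}
(L+2)\sum_{\text{all patterns }c}\sqrt{B_c}\le\varepsilon.
\end{equation}
Next fix the following constants, which also depend only on $\varepsilon$:
\[
H=\lceil\Lambda(B_0)\rceil,\qquad\zeta=(\varepsilon/H)^2,\qquad R=\lceil\Lambda(\zeta^2/2)\rceil,\qquad M=2(R+H^2+6)/\zeta.
\]
Finally, fix $\tau>0$ such that
\begin{equation}\label{eq:tau}
36\big(M(H+1)\sqrt\tau+12\tau\big)\le\zeta.
\end{equation}
A job is \emph{tiny} if $\mu_j\le\tau$ and $\sigma_j^2\le\tau$. It is \emph{small at scale $B$} if $\mu_j\le\eta$ and $\sigma_j^2\le\eta B$.

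A \emph{profile} divides the $m$ machines into the following groups.
\begin{itemize}
\item At most $H$ machines are \emph{heavy}. Each heavy machine $i$ has a set $F_i$ of at most $9/\tau$ jobs that are not tiny, and multiples $a_i\in[0,1]$ and $b_i\in[0,8]$ of $\zeta$.
\item For each pattern $c$ there are $N_c$ \emph{light} machines, where $N_c\le\Lambda(B_c/2)$ unless $B_c$ is the last scale.
\end{itemize}
Patterns with $N_c=0$ are ignored from now on. The others satisfy
\begin{equation}\label{eq:BN}
B_c\ln N_c=O(1).
\end{equation}
The sum of $1/B$ over all scales but the last is at most $2\varepsilon^{-2}\ln m$, and $\ln(1+\Lambda(B/2))=O(1/B)$. Hence, for fixed $\varepsilon$, there are polynomially many vectors $(N_c)$ and polynomially many profiles.

\subsection{A Convex Bounding Function}\label{sec:bound}

Given a profile, create a \emph{bin} for each heavy machine. For each pattern $c$, create a \emph{pool} bin $(c,0)$ and \emph{slot} bins $(c,1),\dots,(c,L)$. A \emph{fractional assignment} has entries $x_{qj}\ge0$ with $\sum_qx_{qj}=1$ for every job $j$, where $q$ ranges over bins. Let $\Omega$ be the polytope of fractional assignments that satisfy the following conditions.
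\begin{itemize}
\item A heavy machine $i$ receives all of $F_i$ and otherwise only tiny jobs, with $\mu(x_i)\le a_i$ and $b(x_i)\le b_i$.
\item A slot $(c,s)$ receives total mass at most $N_c$, from jobs with $\mu_j\le\alpha_{cs}$ and $\sigma_j^2\le\beta_{cs}$.
\item A pool $(c,0)$ receives only jobs that are small at scale $B_c$, with $\mu(x_{(c,0)})\le N_c\alpha_{c0}$ and $b(x_{(c,0)})\le N_c\beta_{c0}$.
\end{itemize}
Profiles with $\Omega=\emptyset$ are skipped. Put
\[
z_i=v(x_i),\qquad z_c=v(x_{(c,0)})/N_c,\qquad h_c=a_c+\sqrt{2b_c\ln N_c},
\]
and define
\[
\Psi(x)=\E\max\Big\{\max_{i\text{ heavy}}\big(a_i+\ip{z_i}{G}+\sqrt{b_i}\,g_i\big),\ \max_c\big(h_c+\ip{z_c}{G}\big)\Big\}.
\]
Only $z_i$ and $z_c$ depend on $x$, and they do so linearly. Thus $\Psi$ is convex.

\begin{proposition}\label{prop:relax}
For some profile and some $x\in\Omega$, we have $\Psi(x)\le C^+(x^*)+O(\varepsilon)$.
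\end{proposition}

\begin{proof}
Declare machine $i$ heavy if $b(x_i^*)>B_0$. By (G3) there are at most $H$ such machines. Let $F_i$ consist of its jobs that are not tiny, and round $\mu(x_i^*)$ and $b(x_i^*)$ up to obtain $a_i$ and $b_i$.

For any other machine, let $B$ be the smallest scale with $b(x_i^*)\le B$. At most $L$ of its jobs are not small at scale $B$. Put these in distinct slots and the rest in the pool. Rounding up the mean and variance of each part gives a pattern $c$ with
\[
a_c\le\mu(x_i^*)+3\eta,\qquad b_c\le b(x_i^*)+3\eta B_c.
\]
Except at the last scale, $b(x_i^*)>B_c/2$, so $N_c\le\Lambda(B_c/2)$ by (G3). This defines a profile and a point $x\in\Omega$.

Among the machines of pattern $c$, keep only the one with the largest $g_i$. This cannot increase the maximum in $C^+(x^*)$. The index of that machine is uniform and independent of the value of its $g_i$. Conditionally on $G$ and on the $g_i$ of the heavy machines, its expected load is therefore $\bar\mu_c+\ip{\bar v_c}{G}+t_c$. Here $\bar\mu_c$, $\bar v_c$ and $t_c$ are the averages of $\mu(x_i^*)$, $v(x_i^*)$ and $\gamma_{N_c}\sqrt{b(x_i^*)}$ over the machines of pattern $c$. By Jensen's inequality, replacing each such load by its conditional expectation cannot increase the expected maximum. In particular, $t_c\le1$.

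At the last scale, $\sqrt{2b_c\ln N_c}\le2\varepsilon$. At the other scales, $\sqrt{b_c}\le(1+3\eta)\sqrt{b(x_i^*)}$, so (G2) gives $\sqrt{2b_c\ln N_c}\le t_c+3\eta+c_0\sqrt{2B_c}$. In both cases $h_c\le\bar\mu_c+t_c+O(\varepsilon)$. Also $\|\bar v_c-z_c\|\le L\sqrt{B_c}$, so by \eqref{eq:sum} replacing every $\bar v_c$ by $z_c$ costs at most $\varepsilon$. Passing to $a_i$ and $b_i$ on the heavy machines costs at most $\zeta+H\sqrt\zeta\le2\varepsilon$.
\end{proof}

\subsection{Rounding Lemmas}

The first lemma removes most of the fractional entries of a few chosen bins. Up to a factor $1+\zeta$, its bounds are those that independent rounding achieves in expectation. Here they hold simultaneously, and prescribed linear functionals are preserved.

\begin{lemma}\label{lem:ex}
Let $x$ be a fractional assignment, $\mathcal H$ a set of at most $H$ bins, $\ell_1,\dots,\ell_r$ linear functionals on $\R^n$, and $\zeta\in(0,1]$. One can compute in polynomial time a fractional assignment $x'$, supported within the support of $x$, with the following properties, where $e_q=v(x'_q-x_q)$.
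\begin{enumerate}
\item[(a)] $\ell_k(x'_q)=\ell_k(x_q)$ for every $k$ and every bin $q$.
\item[(b)] $\|e_q\|^2\le(1+\zeta)\sum_j\|v_j\|^2x_{qj}(1-x_{qj})$ for every bin $q$.
\item[(c)] $\|e_p-e_q\|^2\le(1+\zeta)\sum_j\|v_j\|^2(x_{pj}+x_{qj})$ for all $p,q\in\mathcal H$.
\item[(d)] For $p\in\mathcal H$ and any bin $q\ne p$, fewer than $\lceil2(r+H^2+3)/\zeta\rceil$ jobs have $x'_{pj},x'_{qj}>0$.
\end{enumerate}
\end{lemma}

The second lemma rounds completely, with a larger constant. It is a dimension-free Euclidean analogue of the rounding theorems of \citet{lst} and \citet{st}. For use in Section~\ref{sec:unrel}, the job data may depend on the bin, which we indicate by writing $\mu_q,b_q,v_q$.

\begin{lemma}\label{lem:lst}
Let $x$ be a fractional assignment to bins of two kinds. A \emph{counting} bin $q$ has an integer capacity $N_q\ge\sum_jx_{qj}$. A \emph{vector} bin $q$ has data $\mu_{qj}\ge0$, $\sigma_{qj}$ and $v_{qj}$ with $\|v_{qj}\|\le\sigma_{qj}$. Put $S_q=\sum_{j:x_{qj}<1}\sigma_{qj}^2x_{qj}$. Given any linear cost, one can compute in polynomial time an integral assignment $y$, supported within the support of $x$, that respects the capacities and costs no more than $x$. Moreover, each vector bin $q$ has a set $J_q$ of at most $12$ jobs with $x_{qj}<1=y_{qj}$ such that
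\[
\mu_q(y_q-x_q)\le\mu_q(J_q),\qquad b_q(y_q-x_q)\le b_q(J_q),\qquad\|v_q(y_q-x_q)\|^2\le36\big(S_q+b_q(J_q)\big).
\]
\end{lemma}

The third lemma divides a pool among its machines.

\begin{lemma}\label{lem:pool}
Let $J$ be a set of jobs that are small at scale $B$, with $b(J)\le2NB$. One can partition $J$ in polynomial time into $J_1,\dots,J_N$ so that, for every $k$,
\[
\mu(J_k)\le\frac{\mu(J)}N+O(\varepsilon),\qquad
\Big\|v(J_k)-\frac{v(J)}N\Big\|^2+\lambda\,b(J_k)\le\frac{b(J)}N+O(\varepsilon B).
\]
\end{lemma}

\subsection{Tightness of the Bounding Function}\label{sec:tight}

\begin{proposition}\label{prop:round}
Given a profile and $x\in\Omega$ with $\Psi(x)\le2$, one can sample in polynomial time a schedule $y$ with $\E\,C(y)\le\Psi(x)+O(\sqrt\varepsilon)$.
\end{proposition}

\begin{proof}
Let $p$ range over the heavy machines and the patterns. The vectors $z_p$ always refer to the given point $x$.

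\smallskip\noindent\textit{Step 1: partial rounding.}
Choose a maximal subset $\mathcal Z$ of the points $z_p$ with pairwise distances at least $\zeta$. Since $\E\max_p\ip{z_p}{G}\le\Psi(x)\le2$, fact (G3) gives $|\mathcal Z|\le R$. (If $|\mathcal Z|>R$, the algorithm skips the profile.) Apply Lemma~\ref{lem:ex} with the heavy machines as $\mathcal H$ and with the functionals $\sum_jw_j$, $\mu(w)$, $b(w)$, and $\ip{z}{v(w)}$ for $z\in\mathcal Z$. The result $x'$ lies in $\Omega$, and a heavy machine shares fewer than $M$ jobs with any other bin. For heavy $i$ and $k$,
\begin{equation}\label{eq:e}
\|e_i\|^2\le(1+\zeta)(1-\lambda)b_i,\qquad\|e_i-e_k\|^2\le(1+\zeta)(1-\lambda)(b_i+b_k),\qquad|\ip{e_i}{z_p}|\le4\zeta.
\end{equation}
The last bound holds because $\|e_i\|\le4$, $e_i$ is orthogonal to $\mathcal Z$, and $z_p$ is within $\zeta$ of $\mathcal Z$. For a pool, $\|e_{(c,0)}\|^2\le2N_cB_c$.

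\smallskip\noindent\textit{Step 2: assigning jobs to bins.}
Apply Lemma~\ref{lem:lst} to $x'$, with the slots as counting bins and the other bins as vector bins, to obtain $y$. A job that is fractional at a heavy machine $i$ is tiny and is shared with another bin. If that bin belongs to pattern $c$, then $\sigma_j^2\le\min\{\tau,B_c\}\le\sqrt{\tau B_c}$. By \eqref{eq:sum},
\[
S_i\le M\Big(H\tau+(L+1)\sum_c\sqrt{\tau B_c}\Big)\le M(H+1)\sqrt\tau.
\]
The jobs of $J_i$ are tiny, so \eqref{eq:tau} yields
\begin{equation}\label{eq:heavy}
\mu(y_i)\le a_i+\zeta,\qquad b(y_i)\le b_i+\zeta,\qquad\|v(y_i)-z_i-e_i\|\le\sqrt\zeta.
\end{equation}
If $J$ is the set assigned to the pool $(c,0)$ and $z'_c=v(J)/N_c$, then
\begin{equation}\label{eq:pool}
\mu(J)\le N_c\alpha_{c0}+12\eta,\qquad b(J)\le N_c\beta_{c0}+12\eta B_c,\qquad\|z'_c-z_c\|\le10\sqrt{B_c}.
\end{equation}
For the last bound, the two steps move the vector of the pool by at most $\sqrt{2N_cB_c}$ and $6\sqrt{2N_cB_c}$.

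\smallskip\noindent\textit{Step 3: the light machines.}
Fix a pattern $c$ and write $N=N_c$. Split its pool into $J_1,\dots,J_N$ by Lemma~\ref{lem:pool}. Pad each slot with empty jobs until it has $N$ jobs. Draw independent uniform permutations $\pi_0,\dots,\pi_L$ of $[N]$. Machine $i$ of the pattern receives $J_{\pi_0(i)}$ and job number $\pi_s(i)$ of each slot $s$. This completes the schedule, which we also call $y$.

For $s\ge1$, let $X_{sk}$ be the centered processing time of job number $k$ of slot $s$. Let
\[
X_{0k}=\sum_{j\in J_k}(Y_j-\mu_j)-\ip{z'_c}{G}.
\]
Each $X_{sk}$ is a centered Gaussian variable of variance at most $\beta'_s$, where $\beta'_s=\beta_{cs}$ for $s\ge1$ and $\beta'_0=\beta_{c0}+c_1\varepsilon B_c$ for an absolute constant $c_1>0$. The case $s=0$ follows from Lemma~\ref{lem:pool} and \eqref{eq:pool}. Every load in the pattern is at most
\[
a_c+O(\varepsilon)+\ip{z'_c}{G}+X^*,\qquad\text{where }X^*=\max_i\sum_sX_{s,\pi_s(i)}.
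\]
Put $b'=\sum_s\beta'_s$ and $\theta=\sqrt{2\ln(eN)/b'}$, and define
\[
Q_s=\frac1N\sum_ke^{\theta X_{sk}-\theta^2\beta'_s/2},\qquad
Q=\frac1{N\prod_sQ_s}\sum_i\exp\Big(\theta\sum_sX_{s,\pi_s(i)}-\frac{\theta^2b'}2\Big).
\]
Then $\E Q_s\le1$. Since the permutations are independent, $Q$ has mean one conditionally on all the $X_{sk}$. Neither statement depends on how the $X_{sk}$ are correlated. Bounding a maximum by a sum gives
\[
\theta X^*\le\ln N+\theta^2b'/2+\ln Q+\sum_s\ln Q_s.
\]
Hence $X^*\le\sqrt{2b'\ln(eN)}+W_c$, where $W_c=(Q+\sum_sQ_s)/\theta\ge0$ has mean at most $(L+2)\sqrt{b'}$. By \eqref{eq:BN} and \eqref{eq:sum},
\[
\sqrt{2b'\ln(eN)}\le\sqrt{2b_c\ln N}+\sqrt{2c_1\varepsilon B_c\ln N}+\sqrt{2b'}\le\sqrt{2b_c\ln N}+O(\sqrt\varepsilon).
\]
So every load in pattern $c$ is at most
\[
h_c+\ip{z_c}{G}+O(\sqrt\varepsilon)+W_c+|\ip{z'_c-z_c}{G}|.
\]
By \eqref{eq:sum} and \eqref{eq:pool}, the means of the last two terms sum to $O(\varepsilon)$ over all patterns.

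\smallskip\noindent\textit{Step 4: Gaussian comparison.}
Define two Gaussian vectors with equal means by $U_c=U'_c=h_c+\ip{z_c}{G}$ and, for heavy $i$,
\[
U_i=a_i+\ip{z_i+e_i}{G}+\sqrt{\lambda b(y_i)}\,g_i,\qquad U'_i=a_i+\ip{z_i}{G}+\sqrt{b_i+25\zeta}\,g_i.
\]
Step 3, \eqref{eq:heavy} and $H\sqrt\zeta=\varepsilon$ give $\E\,C(y)\le\E\max_pU_p+O(\sqrt\varepsilon)$. For distinct heavy $i,k$, the bounds \eqref{eq:e}, \eqref{eq:heavy} and $b_i,b_k\le8$ give
\begin{align*}
\Var(U_i-U_k)&\le\|z_i-z_k\|^2+32\zeta+(1+\zeta)(1-\lambda)(b_i+b_k)+\lambda(b_i+b_k+2\zeta)\\
&\le\|z_i-z_k\|^2+b_i+b_k+50\zeta=\Var(U'_i-U'_k).
\end{align*}
In the same way, $\Var(U_i-U_c)\le\|z_i-z_c\|^2+b_i+25\zeta=\Var(U'_i-U'_c)$. Differences between two patterns are the same for $U$ and $U'$. By (G1),
\[
\E\max_pU_p\le\E\max_pU'_p\le\Psi(x)+5H\sqrt\zeta=\Psi(x)+5\varepsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{sec:finish}

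In the original units, $T_0\le C^+(x^*)\le\sum_j(\mu_j+\sqrt2\sigma_j)\le6nT_0$. So one of the units $T$ gives $\frac12\le C^+(x^*)\le1$. Consider this $T$ and the profile of Proposition~\ref{prop:relax}.

The polytope $\Omega$ has polynomial size and diameter at most $\sqrt{2n}$. A sample of $G$ and the $g_i$ gives an unbiased subgradient of $\Psi$ with second moment at most $\sum_j\|v_j\|^2\le9n$. After $k$ steps, the projected stochastic subgradient method therefore has expected error $O(n/\sqrt k)$ \citep{njls}. With probability $0.9$, polynomially many steps give $x\in\Omega$ with $\Psi(x)\le C^+(x^*)+O(\varepsilon)\le2$.

Proposition~\ref{prop:round} then gives $\E\,C(y)\le(1+O(\sqrt\varepsilon))C^+(x^*)$. Since $C(y)\ge0$, Markov's inequality shows that one of $O(\varepsilon^{-1/2})$ independent roundings has $C(y)\le(1+\sqrt\varepsilon)\E\,C(y)$, with probability $0.9$.

In the original units, the makespan of any schedule has second moment $O(n^2T_0^2)$. Polynomially many samples thus estimate all stored schedules to within $\varepsilon T_0$, with probability $0.9$. The output has cost at most $(1+O(\sqrt\varepsilon))C^+(x^*)$, and decreasing $\varepsilon$ proves the first inequality of the theorem.

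For the second, note that the cost under $\Sigma+tD$ is \eqref{eq:cost} with $\lambda+t$ in place of $\lambda$ and the same $v_j$. Multiplying it by $(\lambda+t)^{-1/2}\ge1$ gives the expression for $C^+$ with the means and the vectors scaled up. By $\mu\ge0$ and (G1), this is at least $C^+$. \qed

\section{Makespan Minimization on Unrelated Machines}\label{sec:unrel}

Now let job $j$ take time
\[
Y_{ij}=\mu_{ij}+\ip{v_{ij}}{G}+\sqrt\lambda\,\sigma_{ij}\xi_{ij}
\]
on machine $i$, where $\mu_{ij}\ge0$ and $\|v_{ij}\|^2=(1-\lambda)\sigma_{ij}^2$. The $\xi_{ij}$ are standard normal, and $G$ and the $n$ vectors $(\xi_{ij})_{i\in[m]}$ are independent. This includes identical machines, and also every Gaussian array with nonnegative means whose correlation matrix is at least $\lambda I$.

\begin{theorem}\label{thm:unrel}
For every fixed $\lambda\in(0,1]$, the expected makespan on unrelated machines has a randomized polynomial-time $O(1/\sqrt\lambda)$-approximation, where the implied constant is absolute.
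\end{theorem}

\begin{proof}
The optimum lies between $T_0=\max_j\min_i\max\{\mu_{ij},\sqrt\lambda\sigma_{ij}/3\}$ and $4nT_0/\sqrt\lambda$. As before, we may assume that an optimal schedule $x^*$ has cost in $[\frac12,1]$. Then $\mu_i(x_i^*)\le1$ and $\lambda b_i(x_i^*)\le8$. If $b$ is the $k$th largest of the numbers $b_i(x_i^*)$ and $b>0$, then (G3) gives
\[
\ln(k+1)\le1+c_0^2+\frac4{\lambda b}\le\frac{A}{2b},\qquad\text{where }A=\frac{24+16c_0^2}\lambda.
\]
Let $\psi(b)=e^{-A/b}$, with $\psi(0)=0$. Then $\sum_i\psi(b_i(x_i^*))\le\sum_{k\ge1}(k+1)^{-2}<1$. On $[0,A/2]$ the function $\psi$ is convex, and hence superadditive.

Consider the fractional assignments that are supported on pairs with $\mu_{ij}\le1$ and $\sigma_{ij}^2\le A/2$ and that satisfy
\[
b_i(x_i)\le A/2\quad(i\in[m]),\qquad\sum_i\psi(b_i(x_i))\le1,\qquad\sum_{i,j}\psi(\sigma_{ij}^2)x_{ij}\le1.
\]
This convex set contains $x^*$. The convex function $\E\max_i\{\mu_i(x_i)+\ip{v_i(x_i)}{G}\}$ is at most one at $x^*$, by (G1). The stochastic subgradient method finds a feasible $x$ of value at most two.

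Round $x$ by Lemma~\ref{lem:lst}, with all machines as vector bins and with costs $\psi(\sigma_{ij}^2)$. Let $t_i$ be the maximum of $b_i(x_i)$ and the variances of the jobs assigned to $i$. Then $t_i\le A/2$ and $\sum_i\psi(t_i)\le2$. The lemma gives $b_i(y_i)\le13t_i$ and $\|v_i(y_i-x_i)\|^2\le468t_i$. So the load of machine $i$ is at most
\[
\mu_i(x_i)+\ip{v_i(x_i)}{G}+12+W_i,
\]
where $W_i$ is a centered Gaussian variable of variance at most $500t_i$. For $u=\sqrt{1000A}$, the Gaussian tail bound gives $\E(W_i-u)_+\le\sqrt{500t_i}\,\psi(t_i)$. The expected makespan is therefore at most $14+u+2\sqrt{250A}=O(1/\sqrt\lambda)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For Gaussian jobs on identical machines, the worst-case computational price of correlation is $1/\sqrt\lambda$. The lower bound appears already on two machines, and the upper bound holds for any number. On unrelated machines the price has the same order.

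The exponent in the running time of Algorithm~\ref{alg} grows very quickly with $1/\varepsilon$, and a practical version remains to be found. The hard instances of Theorem~\ref{thm:hard} have mean zero. For large means we have shown hardness only for the excess over the average load, so the threshold under a restriction such as $\sigma_j\le\mu_j$ is not determined here. The same is true of the exact constant for unrelated machines.

\appendix

\section{Proofs of the Rounding Lemmas}

The proofs borrow two ideas from algorithmic discrepancy. Squared error is charged to progress towards integrality, as in \citet{bdg} and \citet{bansal}, and directions with large eigenvalues are excluded, as in \citet{lrr}.

\begin{claim}\label{cl:dir}
For vectors $u_1,\dots,u_k$ and $\kappa>1$, there is a subspace of $\R^k$ of codimension at most $k/\kappa$ on which $\|\sum_jd_ju_j\|^2\le\kappa\sum_jd_j^2\|u_j\|^2$.
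\end{claim}

\begin{proof}
Zero vectors impose no condition, and we may rescale the others to unit length. Their Gram matrix has trace at most $k$, so at most $k/\kappa$ of its eigenvalues exceed $\kappa$. Take the span of the remaining eigenvectors.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ex}]
We modify a fractional assignment $y$, starting from $y=x$. Let $\omega$ be a vector indexed by bins that is either the indicator of one bin or the difference of the indicators of two bins of $\mathcal H$. Define
\[
\Phi_\omega(y)=\Big\|\sum_q\omega_qv(y_q-x_q)\Big\|^2+(1+\zeta)\sum_j\|v_j\|^2\Big[\sum_q\omega_q^2y_{qj}-\Big(\sum_q\omega_qy_{qj}\Big)^2\Big].
\]
The bracket is a variance, so it is nonnegative. Thus (b) and (c) follow if no $\Phi_\omega$ ever increases.

Let $k=\lceil2(r+H^2+3)/\zeta\rceil$, and suppose that $p\in\mathcal H$ and $q\ne p$ share $k$ jobs. For $d$ supported on these jobs, consider replacing $(y_p,y_q)$ by $(y_p+\theta d,\,y_q-\theta d)$. Each $\Phi_\omega$ is quadratic in $\theta$, with leading coefficient
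\[
(\omega_p-\omega_q)^2\Big(\|v(d)\|^2-(1+\zeta)\sum_j\|v_j\|^2d_j^2\Big).
\]
By Claim~\ref{cl:dir}, this is nonpositive on a subspace of dimension at least $k\zeta/(1+\zeta)\ge r+H^2+3$. At most $H^2+2$ of the potentials depend on $\theta$. So the subspace contains a vector $d\ne0$ that is annihilated by $\ell_1,\dots,\ell_r$ and for which every potential has derivative zero at $\theta=0$. Along this line no potential increases. Move until a positive entry becomes zero.

Each move preserves (a) and shrinks the support. After polynomially many moves, (d) holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lst}]
Start from $y=x$. Call a pair $(q,j)$ \emph{fractional} if $0<y_{qj}<1$, and let $n_q$ be the number of fractional pairs at $q$. A vector bin is \emph{active} if $n_q>12$. A counting bin is \emph{tight} if $\sum_jy_{qj}=N_q$. For a vector bin, put
\[
\Phi_q(y)=\|v_q(y_q-x_q)\|^2+4\sum_j\sigma_{qj}^2y_{qj}(1-y_{qj}).
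\]
While $F=\sum_qn_q>0$, we seek a direction $d\ne0$ on the fractional pairs subject to the following homogeneous equations.
\begin{itemize}
\item Each job keeps total mass one. A job with a fractional pair has at least two, so this takes at most $F/2$ equations.
\item A tight counting bin with $n_q>0$ keeps its mass. Its capacity is an integer, so $n_q\ge2$ and this takes $1\le n_q/2$ equations.
\item An active bin has $\mu_q(d_q)=b_q(d_q)=0$, the derivative of $\Phi_q$ along $d$ vanishes, and $d_q$ lies in the subspace of Claim~\ref{cl:dir} with $\kappa=4$. This takes at most $3+n_q/4<n_q/2$ equations.
\end{itemize}
There are fewer than $F$ equations unless every fractional pair lies in a tight counting bin. In that case there are at most $F$, and they are dependent, because the job equations and the bin equations have the same sum. So $d$ exists.

Choose the sign of $d$ so that the cost does not increase. Move until a pair becomes integral or another counting bin becomes tight. Both events are permanent, so the process ends at an integral assignment after polynomially many moves. For an active bin, $\Phi_q$ is concave along $d$ with zero initial derivative, so it does not increase.

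Fix a vector bin $q$. Let $y'$ be the first iterate at which it is not active, and let $I$ be its set of fractional jobs at that time, so $|I|\le12$. Up to then $\mu_q$ and $b_q$ are preserved, and the jobs with $x_{qj}=1$ have not moved. Hence
\[
\sum_{j\in I}\sigma_{qj}^2y'_{qj}\le S_q,\qquad\|v_q(y'_q-x_q)\|^2\le\Phi_q(x)\le4S_q.
\]
Let $J_q$ consist of the jobs of $I$ that end in $q$. The bounds on $\mu_q$ and $b_q$ follow. By the Cauchy--Schwarz inequality, the final assignment $y$ satisfies
\[
\|v_q(y_q-y'_q)\|\le\sum_{j\in J_q}\sigma_{qj}+\sum_{j\in I\setminus J_q}y'_{qj}\sigma_{qj}\le\sqrt{12\big(b_q(J_q)+S_q\big)}.
\]
Since $2+\sqrt{12}<6$, the last bound of the lemma follows as well.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
We split recursively. A node of the recursion has $k$ machines, a set $I$ of jobs, and a vector $z$. The root has $(k,I,z)=(N,J,0)$. A node with $k\ge2$ has two children, with $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$ machines.

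Assign a fraction $k_p/k$ of every job of $I$ to child $p$. Apply Lemma~\ref{lem:ex} with both children in $\mathcal H$, with $\varepsilon$ in place of $\zeta$, and with the functionals $\mu(w)$, $b(w)$ and $\ip{z}{v(w)}$. Fewer than $20/\varepsilon$ jobs remain split. Assign them arbitrarily to obtain $I_1$ and $I_2$, and set $z_p=z+e_p/k_p$. Since the jobs are small and $\eta=\varepsilon^4$,
\[
\frac{\mu(I_p)}{k_p}\le\frac{\mu(I)}k+\frac{20\varepsilon^3}{k_p},\qquad
\frac{b(I_p)}{k_p}\le\frac{b(I)}k+\frac{20\varepsilon^3B}{k_p},\qquad
\Big\|\frac{v(I_p)}{k_p}-\frac{v(I)}k-\frac{e_p}{k_p}\Big\|\le\frac{20\varepsilon\sqrt B}{k_p}.
\]
As $k_p\le2k/3$, the numbers $1/k_p$ sum to at most $3$ along any path from the root. This proves the bound on the means. It also shows that $b(I)/k\le\beta:=b(J)/N+60\varepsilon^3B$ at every node.

By part (a) of Lemma~\ref{lem:ex}, $e_p$ is orthogonal to $z$. Part (b) then gives
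\[
\|z_p\|^2-\|z\|^2\le\frac{(1+\varepsilon)(1-\lambda)k\beta}{k_p^2}\cdot\frac{k_p}k\Big(1-\frac{k_p}k\Big)=(1+\varepsilon)(1-\lambda)\beta\Big(\frac1{k_p}-\frac1k\Big).
\]
These bounds telescope, so $\|z\|^2\le(1+\varepsilon)(1-\lambda)\beta$ at every leaf. The job set $I$ of a leaf therefore satisfies $b(I)\le\beta$ and
\[
\|v(I)-v(J)/N\|\le\sqrt{(1+\varepsilon)(1-\lambda)\beta}+60\varepsilon\sqrt B.
\]
Since $\beta=O(B)$, squaring and adding $\lambda b(I)\le\lambda\beta$ proves the lemma.
\end{proof}

\section{Finite Precision}

The algorithms above are described in real arithmetic. On rational input, polynomially many bits suffice. The rounding procedures use the vectors $v_j$ only through their rational Gram matrix. A rational subspace for Claim~\ref{cl:dir} is found by diagonalizing the form $\|\sum_jd_ju_j\|^2-\kappa\sum_jd_j^2\|u_j\|^2$ by congruence. It has the required dimension by Sylvester's law of inertia.

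To prevent the numbers from growing, after each move we round all entries up or down to multiples of $2^{-k}$. By integrality of bipartite flows, this can be done while preserving the job equations, the integral entries, the capacities, and the tightness of tight bins. There are polynomially many moves. A polynomially large $k$ therefore makes the total change in every potential and linear functional exponentially small, and the error terms absorb it. Square roots, exponentials, projections and Gaussian samples are likewise needed only to polynomially many bits.

\end{document}
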